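\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathbf{M}}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\title{A short proof of the bias and variance bounds for frontier estimation with high power-transformed data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Girard and Jacob estimate the frontier of a sample by the $p$th root of a
local polynomial fit to the $p$th powers of the data, with $p\to\infty$.
We give a short, self-contained proof of their bounds on the conditional bias
and variance, under weaker conditions on the exponent and the bandwidth.
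Both bounds come from an elementary inequality for the $p$th root and a single
exponential moment. We also show that their separate statement on almost
complete convergence holds in degrees $0$ and $1$ under a mild additional
assumption, and fails in degree $2$.
\end{abstract}

\section{Introduction}

Consider $n$ independent copies $(X_i,Y_i)$ of a random pair $(X,Y)$ whose
density has support
$$
S=\{(t,y)\in\mathbb{R}^2;\ 0\le y\le g(t)\}.
$$
The aim is to recover the \textit{frontier} $g$ at a given point $x$.
If $Y$ given $X$ is uniform on $[0,g(X)]$, the transformed data
$Z_i=(p+1)Y_i^p$ have regression function $g^p$. Girard and Jacob proposed to
estimate this function, by a kernel method in~\cite{GJ08} and by local
polynomials in~\cite{GJ09}, and then to take a $p$th root. Estimators built
from ratios of high order moments were studied later by Girard, Guillou and
Stupfler~\cite{GGS13,GGS14}.

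Let us recall the estimator of~\cite{GJ09}. Fix a degree $k\ge0$, nonrandom
sequences $h=h_n\to0$ and $p=p_n\to\infty$, and a bounded symmetric probability
density $K$ vanishing outside $[-1,1]$. (Boundedness is also used
in~\cite[Lemma~4]{GJ09}.) Put $U_i=(X_i-x)/h$, $v(u)=(1,u,\dots,u^k)^t$,
$e_1=v(0)$ and
$$
\M_n=\frac1{nh}\sum_{i=1}^nK(U_i)\,v(U_i)v(U_i)^t .
$$
The least squares fit of a polynomial of degree $k$ to the points $(X_i,Z_i)$,
with weights $K(U_i)$, takes at $x$ the value
$$
\widehat r_n(x)=\sum_{i=1}^na_iZ_i,\qquad
a_i=\frac{K(U_i)}{nh}\,e_1^t\M_n^{-1}v(U_i),
$$
and the estimator is $\widehat g_n(x)=\widehat r_n(x)^{1/p}$. We set it to $0$
if $\M_n$ is singular. The fit may be negative, a case left unspecified
in~\cite{GJ09}. To cover all the usual conventions (positive part, absolute
value, signed root), we call a real number $T$ a \textit{$p$th root} of $s$ if
$$
T=s^{1/p}\ \text{ when } s\ge0,\qquad |T|\le|s|^{1/p}\ \text{ when } s<0,
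$$
and we let $\widehat g_n(x)$ be any measurable $p$th root of $\widehat r_n(x)$.

The main result of~\cite{GJ09}, Theorems~1 and~2 there, concerns the uniform
case: given the design $\X=(X_1,\dots,X_n)$, the estimator has bias
$O_P(h(hp)^k)$ and variance $O_P(1/(nhp))$. The original proof, the only one we
know of, replaces the $a_i$ by an equivalent kernel and expands the root to
second order around $g^p(x)$. The remainder is split at a level tending to
zero, and is handled with a Bernstein--Fr\'echet inequality and a uniform
bound, first for the bias and then for the variance.

Here we centre at the conditional mean of $\widehat r_n(x)$ and replace the
expansion by the inequality
$$
p\,|(1+w)^{1/p}-1|\le5|w|\,p^{2|w|},
$$
which holds for every real $w$. It can be squared and integrated as it stands,
and the resulting estimate contains both theorems. No remainder, truncation
level or tail probability appears. Since upper bounds on the exact weights
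suffice, the equivalent kernel and the asymptotic expansions of the bias and
variance of $\widehat r_n(x)$ are not needed either.

Section~\ref{preli} contains two standard facts on the weights, and
Section~\ref{condi} the proof of the main result. Section~\ref{comple}, which
that proof does not use, examines the almost complete convergence stated
in~\cite[Theorem~3]{GJ09}. Two elementary inequalities are proved in the
appendix.

\section{Preliminary results}
\label{preli}

Throughout, $g(x)>0$, and $X$ has a density $f$ which is continuous and
positive at $x$. The letter $C$ denotes constants which may change from line to
line but depend neither on $n$ nor on the sample. Inequalities are meant for
$n$ beyond a nonrandom threshold. The first proposition is classical,
see~\cite{FG} and~\cite[Section~1.6]{Tsy}.

\begin{proposition}
\label{weights}
If $nh\to\infty$, there are events $\Omega_n$, determined by $\X$ and with
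$\PP(\Omega_n)\to1$, on which $\M_n$ is invertible and
$$
\max_i|a_i|\le\frac C{nh},\qquad \sum_i|a_i|\le C,\qquad
\sum_ia_iQ(X_i)=Q(x)
$$
for every polynomial $Q$ of degree at most $k$.
\end{proposition}

\begin{proof}
The entries of $\M_n$ have variance at most
$\E K^2(U_1)/(nh^2)\le C/(nh)$, and
$$
\E\M_n=\int K(u)v(u)v(u)^tf(x+hu)\,du\longrightarrow
\M:=f(x)\int K(u)v(u)v(u)^t\,du .
$$
Hence $\M_n\to\M$ in probability. The matrix $\M$ is positive definite, because
a nonzero polynomial has finitely many zeros. Let $2\mu$ be its least
eigenvalue and let $\Omega_n=\{\|\M_n-\M\|\le\mu\}$, in operator norm.
On $\Omega_n$ we have $\|\M_n^{-1}\|\le1/\mu$, so that
$|a_i|\le CK(U_i)/(nh)$. This gives both bounds, since $K$ is bounded and
$\sum_iK(U_i)/(nh)$ is an entry of $\M_n$. The last claim follows by linearity
from $\sum_ia_iv(U_i)^t=e_1^t\M_n^{-1}\M_n=v(0)^t$.
\end{proof}

\medskip
Now define
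$$
\rho(t)=\left(\frac{g(t)}{g(x)}\right)^p,\qquad m=\sum_ia_i\rho(X_i).
$$
In the uniform case, $m=\E(\widehat r_n(x)\mid\X)/g^p(x)$. The next bound
corresponds to \cite[Proposition~2]{GJ09}, which also rests on Taylor's formula.

\begin{proposition}
\label{mean}
Let $g$ be of class $C^{k+1}$ near $x$, and let $nh\to\infty$ and $hp\to0$.
Then $\rho\le2$ on $I=[x-h,x+h]$, and $|m-1|\le C(hp)^{k+1}$ on $\Omega_n$.
\end{proposition}

\begin{proof}
On $I$ we have $|\log\rho|\le Chp\to0$, whence $\rho\le2$. Differentiating
$\rho'=p(\log g)'\rho$ a further $k$ times shows that $\rho^{(k+1)}/\rho$ is a
polynomial in $p$ of degree at most $k+1$, whose coefficients are fixed
continuous functions near $x$. Thus $|\rho^{(k+1)}|\le Cp^{k+1}$ on $I$, and the
Taylor polynomial $Q$ of order $k$ of $\rho$ at $x$ satisfies
$|\rho-Q|\le C(hp)^{k+1}$ on $I$. Since $Q(x)=1$ and $a_i=0$ for
$X_i\notin I$, Proposition~\ref{weights} gives
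$|m-1|=|\sum_ia_i(\rho-Q)(X_i)|\le C(hp)^{k+1}$.
\end{proof}

\section{Conditional bias and variance of $\widehat g_n(x)$}
\label{condi}

Besides $h\to0$ and $p\to\infty$, the conditions imposed in~\cite{GJ09} are
$$
H:\qquad nh\to\infty,\qquad hp\to0,\qquad
\frac p{nh}\log^2(nh)\sim(hp)^{2k+2}.
$$
They give $p\log^2(nh)=o(nh)$, hence $p\le nh$ for large $n$, and therefore imply
$$
H':\qquad hp\to0,\qquad p\log^2p\le nh\ \text{ for large } n.
$$

\begin{theorem}
\label{main}
Let $Y$ given $X$ be uniform on $[0,g(X)]$, with $g$ of class $C^{k+1}$
near~$x$. Under $H'$,
\begin{align*}
\E\left(\frac{\widehat g_n(x)}{g(x)}-1\,\Big|\,\X\right)
&=O_P\left(h(hp)^k+\frac1{\sqrt{nhp}}\right),\\
\V\left(\frac{\widehat g_n(x)}{g(x)}-1\,\Big|\,\X\right)
&=O_P\left(\frac1{nhp}\right).
\end{align*}
In particular, under $H$ the conditional bias is $O_P(h(hp)^k)$ and the
conditional variance is $O_P(1/(nhp))$.
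\end{theorem}

\begin{proof}
Put $\lambda=\sqrt{nh/p}$. By $H'$, $\lambda\ge\log p\to\infty$, and in
particular $nh\to\infty$. Since $\PP(\Omega_n)\to1$, we may work on $\Omega_n$,
where $|m-1|\le1/2$ by Proposition~\ref{mean}. With $V_i=Y_i/g(X_i)$, write
$$
w:=\frac{\widehat r_n(x)}{m\,g^p(x)}-1=\sum_i\xi_i,\qquad
\xi_i=\frac{a_i\rho(X_i)}m\left[(p+1)V_i^p-1\right].
$$
Given $\X$, the $V_i$ are independent and uniform on $[0,1]$. The bracket is
thus centred, is bounded by $p$ in absolute value, and has variance
$p^2/(2p+1)\le p$. By Propositions~\ref{weights} and~\ref{mean},
$$
|\xi_i|\le4p|a_i|\le\frac C{\lambda^2},\qquad
\sum_i\E(\xi_i^2\mid\X)\le16p\,\max_i|a_i|\sum_i|a_i|\le\frac C{\lambda^2}
$$
(compare~\cite[Lemmas~4 and~5]{GJ09}). As $\lambda\to\infty$,
Lemma~\ref{laplace} applies to the variables $6\lambda\xi_i$ and gives
\begin{equation}
\label{expo}
\E\left(e^{6\lambda|w|}\mid\X\right)\le C .
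\end{equation}
Now $T=\widehat g_n(x)/(m^{1/p}g(x))$ is a $p$th root of $1+w$. From
Lemma~\ref{root} and $p\le e^\lambda$,
$$
\sqrt{nhp}\;|T-1|=\lambda p\,|T-1|
\le5\lambda|w|\,e^{2\lambda|w|}\le5e^{3\lambda|w|}.
$$
Squaring, and using~(\ref{expo}) and $m^{1/p}\le2$, we obtain
\begin{equation}
\label{key}
\E\left[\left(\frac{\widehat g_n(x)}{g(x)}-m^{1/p}\right)^2\Big|\,\X\right]
\le\frac C{nhp}.
\end{equation}
Since $m$ is a function of $\X$, this bounds the conditional variance. By the
Cauchy--Schwarz inequality, it also shows that the conditional bias is within
$C/\sqrt{nhp}$ of $m^{1/p}-1$. Moreover, by Lemma~\ref{root} and
Proposition~\ref{mean},
$$
|m^{1/p}-1|\le2|m-1|/p\le Ch(hp)^k .
$$
Finally, under $H$ we have $1/\sqrt{nhp}\sim h(hp)^k/\log(nh)=o(h(hp)^k)$.
\end{proof}

\begin{remark}
Unlike $H$, condition $H'$ allows the two rates to be balanced. With
$h=n^{-1/2}(\log n)^{1-1/(2k+2)}$ and $p=n^{1/2}(\log n)^{-1-1/(2k+2)}$, we have
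$nh/p=\log^2n$, $hp\to0$ and $h^2(hp)^{2k}=1/(nhp)$. The conditional mean
square error is then $O_P(n^{-1}(\log n)^{1/(k+1)})$.
\end{remark}

\section{Convergence of $\widehat g_n(x)$ under general conditions}
\label{comple}

Theorem~3 of~\cite{GJ09} asserts that, whatever the conditional law of $Y$, the
condition $nh/\log n\to\infty$ ensures almost complete convergence, that is,
$\sum_n\PP(|\widehat g_n(x)-g(x)|>\varepsilon)<\infty$ for all $\varepsilon>0$.
This is not true in general, as Proposition~\ref{counter} below shows. For
$k\le1$, however, the weights are nonnegative with high probability, and the
argument of~\cite[Theorem~1]{GJ08} applies. We add an assumption on the mass
near the frontier, which replaces a continuity property used tacitly in that
argument.

\begin{theorem}
Let $k\le1$, let $g$ be continuous at $x$, and suppose that
$\liminf_{t\to x}\PP(Y>y\mid X=t)>0$ for each $y<g(x)$. If
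$nh/\log n\to\infty$, then $\widehat g_n(x)\to g(x)$ almost completely.
\end{theorem}

\begin{proof}
Let $A_n=\sum_i\eta_i/(nh)$, where the $\eta_i$ are independent and
$|\eta_i|\le K(U_i)$, so that $\V\eta_i\le Ch$. For small fixed $s>0$,
Lemma~\ref{laplace} applied to $s(\eta_i-\E\eta_i)$ and Markov's inequality give
$$
\PP(|A_n-\E A_n|>\varepsilon)\le2\exp\{-nh(s\varepsilon-Cs^2)\},
$$
which is summable if $s<\varepsilon/C$. We apply this to the entries of $\M_n$,
and to $\eta_i=K(U_i)\mathbf 1\{Y_i>y\}$ with $0<y<g(x)$, for which
$\liminf\E A_n>0$. As $k\le1$ and $K$ is symmetric, $e_1^t\M^{-1}=e_1^t/f(x)$.
Hence there is $c>0$ such that, outside events of summable probabilities,
$$
a_i\ge\frac{K(U_i)}{2nhf(x)}\ \text{ for all } i,\qquad
\sum_ia_i=1,\qquad\sum_ia_i\mathbf 1\{Y_i>y\}\ge c .
$$
In that case
$c^{1/p}y\le(p+1)^{-1/p}\,\widehat g_n(x)\le\sup_{|t-x|\le h}g(t)$. The two
bounds tend to $y$ and $g(x)$, while $(p+1)^{1/p}\to1$. Since $y$ may be taken
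arbitrarily close to $g(x)$, the proof is complete.
\end{proof}

\begin{proposition}
\label{counter}
Let $k=2$, $x=0$ and $K=\frac12\mathbf 1_{[-1,1]}$. Let $f(t)=1$ and $g(t)=e^t$
near $0$, and let $Y$ given $X$ be uniform on $[0,g(X)]$. There are sequences
$h\to0$ and $p\to\infty$, with $nh/\log n\to\infty$, for which
$\widehat g_n(0)\to0\ne g(0)$ in probability.
\end{proposition}

\begin{proof}
Here $e_1^t\M^{-1}v(u)=(9-15u^2)/4$. The function
$$
\psi(c)=\frac18\int_{-1}^1(9-15u^2)e^{cu}\,du
$$
equals $1$ at $0$ and tends to $-\infty$ as $c\to+\infty$, so it has a zero
$c>0$. Take $p=\sqrt{\log n}$ and $h=c/p$. We have
$\widehat r_n(0)=e_1^t\M_n^{-1}B_n$, where $B_n=\sum_iK(U_i)v(U_i)Z_i/(nh)$.
For large $n$ and $|U_i|\le1$, $\E(Z_i\mid X_i)=e^{cU_i}$ and
$\E(Z_i^2\mid X_i)\le Cp$. Thus $\E\M_n=\M$,
$\E B_n=B:=\int K(u)v(u)e^{cu}du$, and the entries of $\M_n$ and $B_n$ have
variance at most $Cp/(nh)=O(n^{-1}\log n)$. Since $e_1^t\M^{-1}B=\psi(c)=0$, it
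follows that $\widehat r_n(0)=O_P(\sqrt{n^{-1}\log n})$. With probability
tending to one, therefore, $|\widehat g_n(0)|\le n^{-1/(3p)}=e^{-p/3}\to0$.
\end{proof}

\section*{Appendix: Auxiliary results}

\begin{lemma}
\label{root}
Let $p\ge1$, $w\in\mathbb{R}$, and let $T$ be a $p$th root of $1+w$. Then
$p|T-1|\le5|w|\,p^{2|w|}$. If $w\ge-1/2$, then in fact $p|T-1|\le2|w|$.
\end{lemma}

\begin{proof}
The derivative of $s\mapsto s^{1/p}$ is at most $2/p$ on $[1/2,\infty)$, which
settles the case $w\ge-1/2$. Otherwise $2|w|>1$, so that $p\le p^{2|w|}$ and
$|T-1|\le1+(1+|w|)^{1/p}\le2+|w|\le5|w|$.
\end{proof}

\medskip
The second lemma is the familiar first step in the proof of inequalities of
Bernstein type, see for instance~\cite[Chapter~2]{BLM}.

\begin{lemma}
\label{laplace}
If $\zeta_1,\dots,\zeta_n$ are independent and centred, with $|\zeta_i|\le1$, then
$\E\exp|\sum_i\zeta_i|\le2\exp(\sum_i\E\zeta_i^2)$.
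\end{lemma}

\begin{proof}
Since $e^u\le1+u+u^2$ for $|u|\le1$, we have
$\E e^{\pm\zeta_i}\le1+\E\zeta_i^2\le\exp(\E\zeta_i^2)$. Multiply over $i$ and
use $e^{|u|}\le e^u+e^{-u}$.
\end{proof}

\end{document}
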